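\documentclass{amsart}

\usepackage{amsfonts,amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Diagonal bounds for Schr\"oder's method]{Sharp diagonal bounds for Schr\"oder's method for the $p$th root of an $M$-matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
When $A$ is a nonsingular $M$-matrix with diagonal entries at most $1$, Schr\"oder's method of order $m+1$, started at the identity, is known to produce a decreasing sequence of $M$-matrices with limit $A^{1/p}$. We study how far the bound $1$ can be raised for matrices of arbitrary size. For monotonic convergence it cannot be raised at all. For structure preservation there is a threshold $\sigma\in(1,\infty]$. With a bound below $\sigma$, all iterates beyond an index independent of $A$ are $M$-matrices. With a finite bound equal to $\sigma$, the method converges, but every sufficiently late iterate loses the structure for some $A$. With a larger bound, the method breaks down for some $A$. For Chebyshev's method, $\sigma=(3p-1)/(2p-2)$. For fixed $p$ and $m\to\infty$, we have $\sigma-1\sim(1+1/p)(\ln m)/(2m)$. For fixed $p$ and all sufficiently large $m$, the largest bound under which every iterate is an $M$-matrix is exactly $1+1/(m-1-1/p)$.
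\end{abstract}

\maketitle

\section{Introduction}

Let $p\ge 2$ be an integer and let $A$ be a nonsingular $M$-matrix. The principal root $A^{1/p}$ is again a nonsingular $M$-matrix \cite{ando80,fisc83}, and one would like its approximations to share this structure. We consider Schr\"oder's method
\begin{equation}\label{SI}
X_{k+1}=X_kT_m(I-AX_k^{-p}),\qquad X_0=I,
\end{equation}
where $T_m$ is the Taylor polynomial of degree $m\ge1$ of $(1-t)^{1/p}$. The cases $m=1$ and $m=2$ are the methods of Newton and Chebyshev. We say that the method breaks down if an iterate is singular.

For $1\le s<\infty$, let $\M_s$ be the set of nonsingular $M$-matrices, of all sizes, with diagonal entries at most $s$. Let $\HH_s$ be the set of real matrices with positive diagonal whose comparison matrix is in $\M_s$. Guo \cite{guo10} reduced structure preservation on $\M_1$ and $\HH_1$, for the methods of Newton and Halley, to a conjecture on the signs of power series coefficients. The conjecture was proved for $p=2$ in \cite{guo10,koub12} and for all $p$ in \cite{lugu18}, and it was posed for a larger family of iterations in \cite{ziet14}. Guo and Lu \cite{gulu20} settled it for every member of the family \eqref{SI}. They deduced that the iterates decrease entrywise to $A^{1/p}$ and stay in $\M_1$ when $A\in\M_1$, and that they stay in $\HH_1$ when $A\in\HH_1$. See \cite{jmt26} for a recent survey of structured matrix roots.

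Starting from $cI$ with $c>0$ amounts to replacing $A$ by $c^{-p}A$. The hypothesis in these results is therefore a restriction $c^p\ge\max_i a_{ii}$ on the starting matrix. Some restriction is needed. Let $J_N$ be the $N\times N$ matrix with ones on the first superdiagonal and zeros elsewhere. For Newton's method and $A=sI-J_3$, differentiating the second scalar iterate twice gives
\begin{equation}\label{newt}
(X_2)_{13}=\frac{p-1}{2p^3}\left(\frac{p-1+s}{p}\right)^{-p-1}\bigl((p-2)s-2(p-1)\bigr),
\end{equation}
which is positive if $p\ge3$ and $s>2(p-1)/(p-2)$.

In this paper we ask for which $s$ the results of \cite{gulu20} hold on $\M_s$. Monotonicity fails at every step as soon as $s>1$ (Theorem \ref{mono}). Structure preservation behaves differently. There is a number $\sigma=\sigma(p,m)\in(1,\infty]$ such that the method never breaks down on $\M_s$ exactly when $s\le\sigma$. We show that the iterates are $M$-matrices from some index on, uniformly over $\M_s$, exactly when $s<\sigma$ (Theorem \ref{tri}). We also find that
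$$
\sigma(p,2)=\frac{3p-1}{2p-2},\qquad
\sigma(p,m)=1+\left(1+\frac1p+o(1)\right)\frac{\ln m}{2m}\quad(p\text{ fixed},\ m\to\infty).
$$
For $(p,m)\ne(2,1)$, the largest $s$ for which \emph{all} iterates keep the structure lies strictly between $1$ and $\sigma$. It equals
$$
1+\frac{1}{m-1-1/p}
$$
when $m$ is sufficiently large in terms of $p$ (Theorem \ref{all}). We do not determine it for small $m$.

Convergence regions other than the disk $|a-1|<1$ have been studied before; see \cite{iann06,lihu17} and the journal version of \cite{gulu20}. We therefore make no claim of novelty for the bare inequality $\sigma>1$. The main difficulty here is the sign pattern. The induction in \cite{gulu20} starts from the nonnegativity of $I-A$, which is lost when $s>1$. Instead, we write every late iterate as a convex combination of single steps of high order applied to one earlier iterate. We analyze these steps by the saddle point method, as has been done for large powers of a fixed function in \cite{dean03,misa19}.

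\section{Preliminaries}

Put $\alpha=1/p$, $(1-t)^\alpha=\sum_{i\ge0}b_it^i$ and $T_n(t)=\sum_{i=0}^nb_it^i$. Then
\begin{equation}\label{kap}
\kappa_n:=T_n(1)=\prod_{j=1}^n\Bigl(1-\frac{\alpha}{j}\Bigr)\sim\frac{n^{-\alpha}}{\Gamma(1-\alpha)},\qquad
b_i=-\frac{\alpha\kappa_{i-1}}{i}<0\quad(i\ge1),
\end{equation}
and $\sum_{i\ge1}|b_i|=1$. We write $T=T_m$ and $\kappa=\kappa_m$. By the signs of its coefficients, $T$ has a simple zero $t_0>1$ and no other zero in $|t|\le t_0$.

The scalar iterates for $(1-z)^\alpha$ and their residuals are the rational functions
$$
x_0=1,\qquad R_k=1-(1-z)x_k^{-p},\qquad x_{k+1}=x_kT(R_k).
$$
Thus $R_k$ is the $k$th iterate of $f(t)=1-(1-t)T(t)^{-p}$, and
\begin{equation}\label{semi}
x_k=\prod_{j<k}T(R_j),\qquad x_{j+k}(z)=x_j(z)\,x_k(R_j(z)),\qquad x_k(1)=\kappa^k.
\end{equation}

Define the operator $Lg=g+p(1-z)g'$. Since $(i+1)b_{i+1}=(i-\alpha)b_i$, we have
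\begin{equation}\label{LT}
LT_n=\kappa_nz^n,\qquad\text{and hence}\qquad f'(t)=\kappa t^mT(t)^{-p-1}.
\end{equation}
So $f(t)=\sum_{i>m}c_it^i$ for $|t|<t_0$, with all $c_i>0$. This positivity is due to Cardoso and Loureiro \cite{calo11}; see \cite{gklz12} for Pad\'e iterations. As $f(1)=1$, it follows that
\begin{equation}\label{contr}
|f(t)|\le|t|^{m+1}\quad(|t|\le1),\qquad |f(t)|<1\quad(|t|\le1,\ t\ne1).
\end{equation}
It also follows that there are numbers $t_0>t_1>t_2>\cdots>1$ with $f(t_{l+1})=t_l$. Note that $f(\infty)=1$.

For $s\ge1$ we use the variable $v$ defined by
$$
1-z=s(1-v),
$$
and let $D_s$ be the disk in the $z$-plane on which $|v|<1$. These disks increase with $s$ and are tangent to each other at $z=1$. The operator $L$ has the same form in the new variable: $Lg=g+p(1-v)\,dg/dv$. We write $[v^i]g$ for the Taylor coefficients of $g$ at $v=0$, and say that $g$ has the \emph{sign property at $s$} if $[v^i]g\le0$ for all $i\ge1$. If $g$ is analytic in $D_s$, the sign property at $s$ implies the sign property at each $s'\in[1,s]$, because $v=(1-s'/s)+(s'/s)v'$.

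\begin{lem}\label{tail}
Let $g$ be a rational function without poles in $\overline{D_s}$, and let $Lg=\sum_l q_lv^l$. Then $g=\sum_l(q_l/\kappa_l)T_l(v)$ uniformly for $|v|\le1$. In particular,
$$
[v^i]g=b_i\sum_{l\ge i}\frac{q_l}{\kappa_l}.
$$
\end{lem}

\begin{proof}
The $q_l$ decay geometrically and $|T_l(v)|\le2\max(1,|v|)^l$, so the series converges uniformly in a disk of radius greater than $1$. By \eqref{LT}, its difference from $g$ is annihilated by $L$, and is therefore a multiple of $(1-v)^\alpha$. Being analytic at $v=1$, the difference is zero.
\end{proof}

\begin{lem}\label{mix}
For all $j,n\ge0$,
\begin{equation}\label{step}
L\bigl(x_jT_n(R_j)\bigr)=\kappa_nR_j^n\,Lx_j .
\end{equation}
Moreover, with $N=(m+1)^k$ there are weights $\mu_{k,n}\ge0$ of sum $1$, with $\mu_{k,N-1}>0$, such that
$$
x_k(z)=\sum_{n\ge N-1}\mu_{k,n}T_n(z)\qquad\text{uniformly for }|z|\le1.
$$
\end{lem}

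\begin{proof}
Differentiating the definition of $R_j$ gives $(1-z)x_jR_j'=(1-R_j)Lx_j$. Hence
$$
L\bigl(x_jT_n(R_j)\bigr)=\bigl(T_n(R_j)+p(1-R_j)T_n'(R_j)\bigr)Lx_j,
$$
and \eqref{step} follows from \eqref{LT}. Taking $n=m$ repeatedly, we get $Lx_k=\kappa^k\prod_{j<k}R_j^m$. This function has nonnegative coefficients in $z$ and a zero of exact order $N-1$ at $z=0$. By \eqref{semi} and \eqref{contr}, $x_k$ has no pole in $|z|\le1$. Now apply Lemma \ref{tail} with $s=1$. The weights add up to $x_k(0)=1$.
\end{proof}

The next lemma collects standard facts about Laplace transforms.

\begin{lem}\label{lap}
Let $0<\zeta_0\le\infty$, and let $F$ be meromorphic for $\re\zeta<\zeta_0$, with no pole on $[0,\zeta_0)$. Suppose that $F(\ii y)=\lim_\nu P_\nu(e^{\ii h_\nu y})$ for all real $y$, where $h_\nu>0$ and the $P_\nu$ are power series with nonnegative coefficients and $P_\nu(1)=1$. Suppose also that $|F(\ii y)|<1$ for all large $y$. Then for real $u<\zeta_0$ and real $y\ne0$,
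\begin{equation}\label{strict}
|F(u+\ii y)|<F(u),\qquad F'(u)>0,\qquad(\ln F)''(u)>0.
\end{equation}
\end{lem}

\begin{proof}
By L\'evy's continuity theorem, $F(\zeta)=\int e^{\zeta w}\,d\mu(w)$ on the imaginary axis for a probability measure $\mu$ on $[0,\infty)$. The identity then holds for $\re\zeta\le0$. It extends to $\re\zeta<\zeta_0$, since the abscissa of convergence of such an integral is a singular point \cite[Chapter II]{widd41}. The last hypothesis shows that $\mu$ is not supported on an arithmetic progression, and in particular is not a point mass. This gives \eqref{strict}.
\end{proof}

\section{The largest disk of convergence}

Let $\B$ be the open set of all $z$ with $R_k(z)\to0$. The convergence is uniform on compact subsets of $\B$. By \eqref{contr}, $\B$ contains $\overline{D_1}\setminus\{1\}$. Define
$$
\sigma=\sigma(p,m)=\sup\{s\ge1:\ D_s\subset\B\}.
$$
We first examine the iterates near $z=1$, which is a repelling fixed point of $f$ with multiplier $\lambda=f'(1)=\kappa^{-p}>1$. The function $F$ below is its Poincar\'e function. Viewing it as a Laplace transform is classical in the theory of branching processes \cite{harr48}.

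\begin{lem}\label{poin}
Fix $p$ and $m$.
\begin{enumerate}
\item[(a)] There are $\theta<1$, an index $j_0$, and a neighborhood $U$ of the half-annulus $\{w:1\le|w|\le\lambda,\ \re w\le0\}$ such that $|R_j(1+\lambda^{-j}w)|\le\theta$ for $w\in U$ and $j\ge j_0$.
\item[(b)] There is $\zeta_0\in(0,\infty)$ such that $\psi_j(\zeta)=\kappa^{-j}x_j(1+\lambda^{-j}\zeta)$ converges locally uniformly for $\re\zeta<\lambda\zeta_0$ to an analytic function $\xi$. The only zero of $\xi$ with $\re\zeta\le\zeta_0$ is a simple zero at $\zeta_0$.
\end{enumerate}
\end{lem}

\begin{proof}
By the linearization theorem for a repelling fixed point \cite[\S8]{miln06}, there is a meromorphic function $F$ on $\mathbb C$ with $F(0)=F'(0)=1$ and $F(\lambda\zeta)=f(F(\zeta))$. Since $1+\lambda^{-j}\zeta=F(\lambda^{-j}(\zeta+o(1)))$, the functions $F_j(\zeta)=R_j(1+\lambda^{-j}\zeta)$ converge to $F$ locally uniformly away from its poles. In the same way $F(\ii y)=\lim_j R_j(e^{\ii y/\lambda^j})$, so $|F(\ii y)|\le1$.

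If $|F(\ii y)|=1$ for some $y\ne0$, then \eqref{contr} gives $F(\ii y/\lambda^l)=1$ for all $l\ge1$, which is impossible as $F$ is not constant. Hence Lemma \ref{lap} applies, with $\zeta_0$ the first positive pole of $F$, or $\infty$ if there is none. Thus $|F(\zeta)|<1$ for $\re\zeta\le0$, $\zeta\ne0$, and (a) follows.

On $[0,\zeta_0)$ the function $F$ is increasing and unbounded, so it takes the value $t_0$. The functional equation now shows that $\zeta_0<\infty$ and $F(\zeta_0/\lambda)=t_0$. We have $F_j=1+\zeta\psi_j^{-p}$ and $\psi_j(0)=1$, so near $0$ the $\psi_j$ converge uniformly to a function without zeros. Finitely many applications of
$$
\psi_j(\zeta)=\kappa^{-1}\psi_{j-1}(\zeta/\lambda)\,T\bigl(F_{j-1}(\zeta/\lambda)\bigr)
$$
extend the convergence to any compact subset of $\re\zeta<\lambda\zeta_0$. They also show that the zeros of $\xi$ are those of the factors $T(F(\zeta/\lambda^l))$, $l\ge1$. If $\re\zeta\le\zeta_0$, then \eqref{strict} gives $|F(\zeta/\lambda^l)|<t_0$ unless $l=1$ and $\zeta=\zeta_0$. The zero at $\zeta_0$ is simple because $F'(\zeta_0/\lambda)>0$.
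\end{proof}

\begin{lem}\label{disk}
Let $1\le s<\infty$.
\begin{enumerate}
\item[(a)] We have $s<\sigma$ if and only if $\overline{D_s}\setminus\{1\}\subset\B$. In particular, $\sigma>1$.
\item[(b)] If $s\le\sigma$, then the $x_k$ have no zeros or poles in $D_s$ and converge locally uniformly there to $(1-z)^\alpha$.
\item[(c)] If $s>\sigma$, then $R_k(z)=t_0$ for some $k$ and some $z\in D_s$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Necessity holds because $\overline{D_s}\setminus\{1\}\subset D_{s'}$ for $s'>s$. Conversely, by Lemma \ref{poin}(a), $\B$ contains a half-disk $\{0<|z-1|<\eta,\ \re z\le1\}$. Being open, it also contains a neighborhood of the compact set $\overline{D_s}\cap\{|z-1|\ge\eta\}$. So it contains $D_{s'}$ for some $s'>s$.

(b) Here $D_s\subset\B$. No $R_j$ has a pole in $\B$, since $f(\infty)=f(1)=1$. Hence every $T(R_j)$ is finite and nonzero there. On a compact convex subset of $D_s$ containing $0$ we have $|R_k|<1$ for large $k$. Then $x_k(1-R_k)^\alpha=(1-z)^\alpha$, because the two sides have the same $p$th power and agree at $z=0$. The convergence follows.

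(c) Otherwise all the $R_k$ omit $t_0,t_1,t_2$ on $D_s$, and so form a normal family by Montel's theorem. They tend to $0$ near $z=0$, and hence throughout $D_s$. This contradicts $s>\sigma$.
\end{proof}

For Chebyshev's method the threshold has a closed form.

\begin{thm}\label{cheb}
For every $p\ge2$, $\sigma(p,2)=(3p-1)/(2p-2)$.
\end{thm}

\begin{proof}
Let $s=(3p-1)/(2p-2)$, $\beta=\alpha(1-\alpha)/2$, $a=1-z$ and
$$
Q(a)=T_2(1-a)=1+\beta(a-1)(2s-a).
$$
In the variable $a$, the map $f$ is $a\mapsto a/Q(a)^p$. It fixes $a=2s\ne1$, so $\sigma\le s$. By Lemma \ref{disk}(c), it remains to show that this map sends the disk
$$
\Delta=\{|a-s|<s\}=\{\re(2s/a)>1\}
$$
into itself. That is, we need $\re H>1$ on $\Delta$ for $H(a)=2sQ(a)^p/a$.

By \eqref{LT}, $H'=-2s\kappa W/a^2$ with $W=(a-1)^2Q^{p-1}$. Put $a=s(1+\omega)$, where $\omega=e^{\ii\phi}$ and $0\le\phi<\pi$. Then $2s/a=1-\ii\tan(\phi/2)$, so
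\begin{equation}\label{dH}
\frac{d}{d\phi}\re H=\frac{\kappa\,\im W}{2\cos^2(\phi/2)}.
\end{equation}
The quadratic $Q$ is concave and positive at $0$ and $2s$, so its zeros are real and lie outside $\overline\Delta$. A direct calculation gives
$$
\frac{W'}{W}=\frac{(1-\alpha)\,a(2s-a)}{(a-1)Q},\qquad a(2s-a)=-2\ii s^2\omega\sin\phi .
$$
Write $(a-1)Q=e_0+e_1\omega+e_2\omega^2+e_3\omega^3$. With $d=s-1$,
$$
e_0=d+\beta sd^2>0,\qquad e_1=s+\beta s(2sd-d^2),\qquad e_3=-\beta s^3 .
$$
Therefore
$$
\frac{d}{d\phi}\arg W=\re\frac{s\omega W'}{W}
=\frac{2(1-\alpha)s^3\sin^2\phi}{|(a-1)Q|^2}\,(e_1-e_3+2e_0\cos\phi).
$$
The last factor is at least $e_1-e_3-2e_0=2-s+\beta s(4s-3)$. This number is $27/16$ for $p=2$, and it is positive for $p\ge3$ because then $s\le2$. So $\arg W$ is increasing. Since $W$ has exactly two zeros in $\Delta$ and $W(2s)>0$, the argument principle and symmetry show that $\arg W$ goes from $0$ to $2\pi$ as $\phi$ goes from $0$ to $\pi$. By \eqref{dH}, $\re H$ first increases and then decreases.

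Now write $H=2s\kappa^p/a+P(a)$ with a polynomial $P$. On the circle, $\re H=\kappa^p+\re P$. This equals $1$ at $\phi=0$. It exceeds $1$ at $\phi=\pi$, since
$$
P(0)=\frac{(3-\alpha)(2-\alpha)}{1-\alpha}\Bigl(1-\frac1p\Bigr)^{p-1}\Bigl(1-\frac1{2p}\Bigr)^{p-1}>6e^{-3/2}>1.
$$
Thus $\kappa^p+\re P\ge1$ on the whole circle, and hence on $\Delta$ by the minimum principle. In $\Delta$ we conclude that $\re H>\kappa^p+\re P\ge1$.
\end{proof}

\section{Sign pattern of coefficients in shifted expansions}

The following lemma is our main tool. It will be applied once with $m$ fixed and $j\to\infty$, and once with $j=1$ and $m\to\infty$.

\begin{lem}\label{key}
Fix $p$, and consider a sequence of quadruples $(m,j,s,h)$ in which $s\ge1$ is bounded and $h\to0^+$. Regard $x=x_j$ and $R=R_j$ as functions of $v$. Suppose that there are positive constants $\zeta_0<\zeta_1$, $K$, $C$ and $\epsilon$ with the following properties.
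\begin{enumerate}
\item[(i)] The functions $\xi_h(\zeta)=(sh)^{-\alpha}x|_{v=e^{h\zeta}}$ converge locally uniformly for $\re\zeta<\zeta_1$ to an analytic function $\xi$, whose only zero with $\re\zeta\le\zeta_0$ is a simple zero at $\zeta_0$.
\item[(ii)] For all but finitely many quadruples, $|R|\le C(h/|1-v|)^\epsilon$ whenever $|v|\le e^{h\zeta_1}$ and $|1-v|\ge Kh$.
\end{enumerate}
Then, for all but finitely many quadruples, $s<\sigma(p,m)$ and $x_{j+k}$ has the sign property at $s$ for every $k$ with $(m+1)^k-1\ge1/h$.
\end{lem}

\begin{proof}
We discard finitely many quadruples whenever necessary. The letters $c$ and $C$ denote positive constants that do not depend on the quadruple or on the variables $n,u,y$ below. We may assume that $\epsilon\le1$, and that $K$ is so large that $|R|\le1/2$ in (ii). The main task is to prove that
\begin{equation}\label{goal}
[v^i]\bigl(xT_n(R)\bigr)<0\qquad\text{for all }i\ge1\text{ and }n\ge1/h.
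\end{equation}

\emph{Step 1. The limit functions.} In the region of (ii), $x^p=s(1-v)/(1-R)$ is finite and nonzero. The set $|1-v|\le Kh$ corresponds to a bounded set of $\zeta$. So by (i) and Hurwitz's theorem, $x$ has a simple zero at $v=e^{h\zeta_h}$, where $\zeta_h$ is real and $\zeta_h\to\zeta_0$, and $x$ has no other zero and no pole in $|v|\le e^{h\zeta_h}$.

As functions of $\zeta$, the quantities $R$ and $(sh)^{-\alpha}Lx$ are
$$
F_h=1+\frac{e^{h\zeta}-1}{h}\,\xi_h^{-p},\qquad
G_h=\xi_h-p\,\frac{1-e^{-h\zeta}}{h}\,\xi_h' .
$$
Their limits are $F=1+\zeta\xi^{-p}$ and $G=\xi-p\zeta\xi'=\xi^{p+1}F'$.

From now on let $\zeta=u+\ii y$ with $-1\le u<\zeta_h$ and $|y|\le\pi/h$, and put $\delta=\zeta_h-u$. Since $|1-e^{h\zeta}|\ge h|y|/2$, (i) and (ii) give, for each $\eta>0$,
\begin{equation}\label{decay}
|F_h(u+\ii y)|\le C_\eta|y|^{-\epsilon}\qquad(|y|\ge\eta).
\end{equation}
In the variable $z$, the function $R$ has nonnegative coefficients of sum $1$, and its value at $z=e^{\ii shy}$ tends to $F(\ii y)$. By \eqref{decay} and Lemma \ref{lap}, $F$ satisfies \eqref{strict}. Since $\xi_h(0)>0$, we have $\xi>0$ on $(-\infty,\zeta_0)$ and $\xi'(\zeta_0)<0$. Hence $G>0$ on $[-1,\zeta_0]$.

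In the wider strip $-2\le\re\zeta\le(\zeta_0+\zeta_1)/2$ we have $|\xi_h|^p\le2|1-v|/h\le C|\zeta|$ where $|1-v|\ge Kh$. Elsewhere in this strip $\xi_h$ is bounded, by (i) and periodicity. Using Cauchy's estimate for $\xi_h'$, we obtain
\begin{equation}\label{Gb}
G_h(u)\ge c,\qquad|G_h(u+\ii y)|\le C(1+|y|)^2 .
\end{equation}

\emph{Step 2. Estimates that are uniform up to the pole.} The functions $\Phi_h=(\zeta_h-\zeta)^pF_h$ converge uniformly near $[-1,\zeta_0]$ to an analytic function that is positive on this segment. So $\ln\Phi_h$ is analytic and uniformly bounded in a fixed complex neighborhood of the segment, and real on the real axis. Put
$$
\Lambda=\ln F_h=-p\ln(\zeta_h-\zeta)+\ln\Phi_h .
$$
Then $\delta^2\Lambda''(u)=p+O(\delta^2)$. Using \eqref{strict} when $\delta$ is not small, we get for a small fixed $\eta>0$
\begin{equation}\label{der}
c\le\delta^2\Lambda''(u)\le C,\qquad|\Lambda'''(u+\ii y)|\le C\delta^{-3}\quad(|y|\le\eta).
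\end{equation}
We claim that, on the whole range of $u$ and $y$,
\begin{equation}\label{peak}
\frac{|F_h(u+\ii y)|}{F_h(u)}\le\Bigl(1+\frac{y^2}{\delta^2}\Bigr)^{-c}.
\end{equation}

For $|y|\le\eta$, the logarithm of the left side is $-\frac p2\ln(1+y^2/\delta^2)+O(y^2)$. If also $\delta\le\eta$, then $\ln(1+y^2/\delta^2)\ge y^2/(2\eta^2)$. So \eqref{peak} holds in this case, with exponent $p/4$, once $\eta$ is small enough. Fix such an $\eta$.

For $|y|\ge\eta$, the left side is at most $C\delta^p|y|^{-\epsilon}$ by \eqref{decay}. This gives \eqref{peak} with exponent $\epsilon/2$ when $\delta\le\delta_0$, for a sufficiently small $\delta_0\le\eta$.

Finally let $\delta\ge\delta_0$. Then \eqref{peak} follows for small $|y|$ from \eqref{der} and Taylor's formula, and for large $|y|$ from \eqref{decay}. On the remaining compact range the left side is at most $1-c$, by \eqref{strict} and uniform convergence. This proves the claim.

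Taking $u=0$ in \eqref{peak} and using the maximum principle, we see that $|R|<1$ on $\overline{D_s}\setminus\{1\}$. Hence $s<\sigma$ by Lemma \ref{disk}(a).

\emph{Step 3. Large indices.} Let $n\ge1/h$, put $l_0=n\Lambda'(-1)/h>0$, and let $l\ge l_0$ be an integer. Since $\Lambda'(u)\to\infty$ as $u\uparrow\zeta_h$, there is $u\in[-1,\zeta_h)$ with $n\Lambda'(u)=hl$. Apply Cauchy's formula on $|v|=e^{hu}$ and substitute $y=\delta t/\sqrt n$. We find that $[v^l](R^nLx)$ is a positive multiple of
$$
\int_{|t|\le\pi\sqrt n/(h\delta)}
\left(\frac{F_h(u+\ii y)}{F_h(u)}\right)^{n}e^{-\ii n\Lambda'(u)y}\,G_h(u+\ii y)\,dt .
$$
By \eqref{Gb} and \eqref{peak}, the integrand has modulus at most $C(1+t^2/n)^{-cn}(1+|t|)^2$. This bound decreases with $n$ and is integrable over $\mathbb R$ once $cn\ge2$. For bounded $t$, \eqref{der} shows that the integrand is
$$
G_h(u)\exp\bigl(-\delta^2\Lambda''(u)t^2/2\bigr)+o(1)
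$$
as $h\to0$, uniformly in $u$ and in $n\ge1/h$. The integral is therefore
$$
G_h(u)\sqrt{\frac{2\pi}{\delta^2\Lambda''(u)}}+o(1),
$$
with the same uniformity, and it is positive by \eqref{Gb} and \eqref{der}. Thus $[v^l](R^nLx)>0$ for all $l\ge l_0$. By \eqref{step} and Lemma \ref{tail}, \eqref{goal} holds for $i\ge l_0$.

\emph{Step 4. Small indices.} On the disk $|v|\le e^{-h}$ we have $|R|\le F_h(-1)\le1-c$, by \eqref{peak} and the maximum principle. There $x(1-R)^\alpha=s^\alpha(1-v)^\alpha$, because the two sides have the same $p$th power and are positive at $v=e^{-h}$. Hence $|x|\le C$ and
$$
\bigl|xT_n(R)-s^\alpha(1-v)^\alpha\bigr|\le|x|\sum_{l>n}|b_l||R|^l\le Ce^{n\Lambda(-1)} .
$$
For $1\le i<l_0$, Cauchy's estimate gives
$$
\bigl|[v^i]\bigl(xT_n(R)\bigr)-s^\alpha b_i\bigr|\le Ce^{n\Lambda(-1)+hi}\le Ce^{n(\Lambda(-1)+\Lambda'(-1))}\le Ce^{-cn}.
$$
The last inequality holds because $\ln F$ is strictly convex and vanishes at $0$. On the other hand $i\le Cn/h\le Cn^2$, so $|b_i|\ge cn^{-4}$ by \eqref{kap}. This completes the proof of \eqref{goal}.

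By \eqref{semi} and Lemma \ref{mix},
$$
x_{j+k}=\sum_{n\ge(m+1)^k-1}\mu_{k,n}\,xT_n(R)
$$
uniformly for $|v|\le e^{-h}$. The sign property now follows from \eqref{goal}.
\end{proof}

We apply the lemma first to a fixed method.

\begin{thm}\label{sign}
Fix $p\ge2$ and $m\ge1$.
\begin{enumerate}
\item[(a)] If $1\le s<\sigma$, then all but finitely many $x_k$ have the sign property at $s$.
\item[(b)] If $\sigma<\infty$, then only finitely many $x_k$ have the sign property at $\sigma$.
\item[(c)] There is $s\in(1,\sigma)$ at which every $x_k$ has the sign property.
\end{enumerate}
\end{thm}

\begin{proof}
(a) We use Lemma \ref{key} with $j\to\infty$ and $h=\lambda^{-j}/s$. Then $(sh)^{-\alpha}=\kappa^{-j}$, and $v=e^{h\zeta}$ corresponds to $z=1+\lambda^{-j}(\zeta+o(1))$. So (i) holds with $\zeta_1=\lambda\zeta_0$, by Lemma \ref{poin}(b).

For $v$ as in (ii), let $l$ be the integer with $\lambda^l\le|1-v|/h<\lambda^{l+1}$, and put $w=\lambda^{j-l}(z-1)$. Then $1\le|w|<\lambda$ and $\re w\le C\lambda^{-l}$, so $w\in U$ if $K$ is large. If $j-l\ge j_0$, then $|R_{j-l}(z)|\le\theta$ by Lemma \ref{poin}(a), and so $|R_j(z)|\le\theta^{2^l}$ by \eqref{contr}. If $j-l<j_0$, then $|z-1|\ge\lambda^{-j_0}$. For large $j$ all such points $z$ lie in a fixed compact subset of $\B$, by Lemma \ref{disk}(a). There $|R_j(z)|\le C2^{-j}$, and we have $l\le j+C$. In both cases $|R_j(z)|\le C2^{-l}$, which gives (ii) with $\epsilon=\ln2/\ln\lambda$. The conclusion of Lemma \ref{key} for a single large $j$ proves (a).

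(b) Suppose that a subsequence of the $x_k$ has the sign property at $\sigma$. By Lemma \ref{disk}(b), $[v^i]x_k\to\sigma^\alpha b_i$ for each $i$. Letting $v\uparrow1$ in the series of $x_k$, we get along the subsequence
$$
\sum_{i\ge1}\bigl|[v^i]x_k\bigr|=[v^0]x_k-\kappa^k\to\sigma^\alpha=\sum_{i\ge1}\sigma^\alpha|b_i| .
$$
By Scheff\'e's lemma the coefficient sequences converge in $\ell^1$. So the subsequence converges to $(1-z)^\alpha$ uniformly on $\overline{D_\sigma}$. Hence at each point of $\overline{D_\sigma}\setminus\{1\}$ some $R_k$ has modulus less than $1$, and the point lies in $\B$. This contradicts Lemma \ref{disk}(a).

(c) By (a), it suffices to show that each fixed $x_k$ has the sign property for all $s>1$ close enough to $1$. For $k\le1$ this follows by continuity, since $x_0=1$ and $x_1=T$. Let $k\ge2$ and $r=t_{k-2}$. As $f$ has positive coefficients, $|R_l(z)|<t_{k-2-l}$ for $0\le l\le k-2$, $|z|\le r$ and $z\ne r$. Thus $r$ is the only possible pole of $x_k$ in $|z|\le r$. At this point $x_{k-1}$ has a simple zero and $R_{k-1}$ has a pole of order $p$. So $x_k$ has a pole of order $q=mp-1\ge1$, with leading term $-e(r-z)^{-q}$ for some $e>0$. Subtracting the principal part, we see that the $i$th Taylor coefficient of $x_k(z)$ at $z=1-s$ is
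$$
-e\binom{i+q-1}{i}(r+s-1)^{-i-q}\,(1+o(1))\qquad(i\to\infty),
$$
uniformly for $s$ near $1$. It is therefore negative for $i\ge i_0$, with $i_0$ independent of $s$. The coefficients with $1\le i<i_0$ are strictly negative at $s=1$ by \cite[Theorem 6]{gulu20}, and so they remain negative for $s$ near $1$.
\end{proof}

We now let the order of the method grow.

\begin{thm}\label{high}
Fix $p\ge2$ and $0<\gamma<1+\alpha$, and put $s=1+\gamma(\ln m)/(2m)$. For all sufficiently large $m$, we have $s<\sigma(p,m)$, and every $x_k$ with $k\ge2$ has the sign property at $s$. Moreover,
$$
\sigma(p,m)\le1+(1+\alpha)\frac{\ln m}{2m}+O\Bigl(\frac1m\Bigr).
$$
In particular, $\sigma(p,m)-1\sim(1+1/p)(\ln m)/(2m)$.
\end{thm}

\begin{proof}
We use Lemma \ref{key} with $j=1$ and $h=1/m$. Here $v=e^{\zeta/m}$ corresponds to $z=e^{(\zeta+o(1))/m}$, and $x_1=\kappa_m+\sum_{i=1}^m|b_i|(1-z^i)$. By \eqref{kap} and dominated convergence, $\xi_h$ converges locally uniformly to the entire function
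$$
\xi(\zeta)=\frac1{\Gamma(1-\alpha)}\left(1+\alpha\int_0^1\frac{1-e^{\zeta w}}{w^{1+\alpha}}\,dw\right).
$$
On the real axis $\xi'<0$, $\xi(0)>0$ and $\xi(+\infty)=-\infty$. Also $\re\xi(u+\ii y)>\xi(u)$ for $y\ne0$. So (i) holds, and we take $\zeta_1=\zeta_0+1$.

To verify (ii), let $E(z)=T_m(z)(1-z)^{-\alpha}-1$, so that $R_1=1-(1+E)^{-p}$. The beta integral $|b_i|=\pi^{-1}\sin(\pi\alpha)\int_0^1w^{i-1-\alpha}(1-w)^\alpha\,dw$ gives
\begin{equation}\label{E}
E(z)=\frac{|b_{m+1}|\,z^{m+1}}{(1-z)^\alpha}\int_0^1\frac{d\nu_m(w)}{1-wz},\qquad z\notin[1,\infty),
\end{equation}
where $\nu_m$ is the probability measure with density proportional to $w^{m-\alpha}(1-w)^\alpha$.

Let $|v|\le e^{\zeta_1/m}$ and $d=|1-v|\ge K/m$. If $K$ is large, then $|\arg(1-z)|\le3\pi/4$, and so $|1-wz|=|(1-w)+w(1-z)|\ge cd$ for $0\le w\le1$. The identity
$$
|z|^2=1+s(|v|^2-1)+s(s-1)d^2
$$
gives $|z|^{m+1}\le Cm^{\gamma d^2/4}$. The function $\frac14d^2\ln m-\ln(md)$ is convex in $d$, and it is bounded above by a constant at $d=1/m$ and at $d=1+e^{\zeta_1/m}$. Hence $|z|^{m+1}\le C(md)^\gamma$. By \eqref{kap} and \eqref{E},
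$$
|E(z)|\le C(md)^{\gamma-1-\alpha}.
$$
For large $K$ this yields (ii) with $\epsilon=1+\alpha-\gamma$. Since $(m+1)^k-1\ge1/h$ for all $k\ge1$, the first assertion follows from Lemma \ref{key}.

For the upper bound, define $r>0$ by $|b_{m+1}|r^{m+1}=2^{1+\alpha}$. Then $r=1+(1+\alpha)(\ln m)/m+O(1/m)$. The measures $\nu_m$ concentrate at $w=1$, so \eqref{E} gives
$$
(-1)^{m+1}E\bigl(-re^{\omega/(m+1)}\bigr)\to e^{\omega}
$$
locally uniformly in $\omega$. By Hurwitz's theorem, applied to even and odd $m$ separately, $E=-1$ at a point $z_*=-r+O(1/m)$. Then $T_m(z_*)=0$, so $z_*\notin\B$ and
$$
\sigma\le\frac{|1-z_*|^2}{2\re(1-z_*)}=\frac{1+r}{2}+O\Bigl(\frac1m\Bigr). \qedhere
$$
\end{proof}

Theorem \ref{high} leaves out the first iterate, which can be treated exactly.

\begin{lem}\label{first}
Let $m\ge2$ and $s\ge1$. Then $x_1$ has the sign property at $s$ if and only if $s\le1+1/(m-1-\alpha)$.
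\end{lem}

\begin{proof}
The condition is necessary, since
$$
\frac{T^{(m-1)}(1-s)}{(m-1)!}=b_{m-1}\bigl(1-(m-1-\alpha)(s-1)\bigr).
$$
Suppose that it holds, and let $1\le i\le m$. The sum
$$
T^{(i)}(1-s)=\sum_{l=0}^{m-i}T^{(i+l)}(0)\frac{(1-s)^l}{l!}
$$
is alternating and starts with a negative term. For $l<m-i$, the modulus of term $l+1$ is that of term $l$ multiplied by $(i+l-\alpha)(s-1)/(l+1)\le1$. Hence the sum is nonpositive.
\end{proof}

\section{Schr\"oder's method for $M$-matrices with larger diagonal entries}

A matrix $A\in\HH_s$ can be written as $A=s(I-V)$ with $\rho(|V|)<1$, and $A\in\M_s$ corresponds to $V\ge0$. The eigenvalues of $I-A$ then lie in $D_s$. The passage from scalar coefficients to matrices in the next lemma is a familiar one; compare \cite{fisc83,guo10}.

\begin{lem}\label{transfer}
Let $1\le s\le\sigma$ with $s$ finite. Then \eqref{SI} is well defined and converges to $A^{1/p}$ for every $A\in\HH_s$. If $x_k$ has the sign property at $s$, then $X_k$ is a nonsingular $M$-matrix for every $A\in\M_s$, and a nonsingular $H$-matrix with positive diagonal for every $A\in\HH_s$. If not, then $X_k$ has a positive off-diagonal entry for $A=s(I-J_N)\in\M_s$ and all large $N$.
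\end{lem}

\begin{proof}
The first assertion follows from Lemma \ref{disk}(b). With $g_i=[v^i]x_k$ we have $X_k=g_0I-Y$, where $Y=-\sum_{i\ge1}g_iV^i$. Under the sign property,
$$
\rho(|Y|)\le\sum_{i\ge1}|g_i|\rho(|V|)^i\le\sum_{i\ge1}|g_i|=g_0-\kappa^k<g_0,
$$
and $Y\ge0$ if $V\ge0$. This gives both structure statements. For $V=J_N$, the first row of $X_k$ is $(g_0,\dots,g_{N-1})$, which gives the last assertion.
\end{proof}

We can now describe the method on $\M_s$ for every $s$.

\begin{thm}\label{tri}
Let $p\ge2$, $m\ge1$ and $1\le s<\infty$.
\begin{enumerate}
\item[(a)] If $s<\sigma$, then $X_k\to A^{1/p}$ for every $A\in\HH_s$. There is an index $k_0$, depending only on $p$, $m$ and $s$, such that for $k\ge k_0$ the iterate $X_k$ is a nonsingular $M$-matrix for every $A\in\M_s$, and a nonsingular $H$-matrix with positive diagonal for every $A\in\HH_s$.
\item[(b)] If $s=\sigma$, then $X_k\to A^{1/p}$ for every $A\in\HH_s$. However, for each sufficiently large $k$ there is a bidiagonal $A\in\M_s$ for which $X_k$ is not an $M$-matrix.
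\item[(c)] If $s>\sigma$, then the method breaks down for some circulant $A\in\M_s$.
\end{enumerate}
\end{thm}

\begin{proof}
Parts (a) and (b) follow from Theorem \ref{sign} and Lemma \ref{transfer}. For (c), take $k$ and $z$ from Lemma \ref{disk}(c), let $v$ be the corresponding point of the unit disk, and choose $r\in(|v|,1)$. For large $N$, the point $v/r$ is a convex combination of the $N$th roots of unity. It is therefore an eigenvalue of a stochastic circulant matrix $S$. Then $A=s(I-rS)$ is in $\M_s$ and has the eigenvalue $1-z$. If $X_0,\dots,X_k$ are nonsingular, then $X_{k+1}$ has the eigenvalue $x_k(z)T(t_0)=0$.
\end{proof}

Next we ask that no iterate at all lose the structure.

\begin{thm}\label{all}
Let $(p,m)\ne(2,1)$. There is a number $\tau=\tau(p,m)$ with $1<\tau<\sigma$ and the following property. For $s\ge1$, all iterates exist and are nonsingular $M$-matrices for every $A\in\M_s$ if and only if $s\le\tau$. We have
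$$
\tau(p,1)\le\frac{2(p-1)}{p-2}\quad(p\ge3),\qquad
\tau(p,m)\le1+\frac1{m-1-1/p}\quad(m\ge2).
$$
For each $p$ there is $m_0(p)$ such that the second bound is an equality for all $m\ge m_0(p)$.
\end{thm}

\begin{proof}
By Theorem \ref{tri}(c) and Lemma \ref{transfer}, $s$ has the stated property exactly when $s\le\sigma$ and every $x_k$ has the sign property at $s$. These $s$ form an interval. Its supremum $\tau$ exceeds $1$ by Theorem \ref{sign}(c), and it satisfies the two bounds by \eqref{newt} and Lemma \ref{first}. Each coefficient $[v^i]x_k$ is continuous in $s\le\sigma$, so the supremum is attained. Theorem \ref{sign}(b) then shows that $\tau\ne\sigma$.

For large $m$ we have $1+1/(m-1-\alpha)<1+(\ln m)/(2m)$. By Theorem \ref{high} with $\gamma=1$, the number $s=1+1/(m-1-\alpha)$ is then less than $\sigma$, and every $x_k$ with $k\ge2$ has the sign property at $s$. So does $x_1$, by Lemma \ref{first}. Hence $\tau=s$.
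\end{proof}

The restriction to large $m$ cannot simply be dropped, since Theorem \ref{cheb} gives $\tau(p,2)<(3p-1)/(2p-2)<1+1/(1-1/p)$. Our proofs do not give explicit values of $k_0$ or $m_0(p)$, and we do not know whether the bound for $\tau(p,1)$ is attained.

In contrast with structure preservation, the monotonic convergence result \cite[Theorem 9]{gulu20} admits no increase in the diagonal bound, even if any number of initial iterates is ignored.

\begin{thm}\label{mono}
Let $p\ge2$, $m\ge1$, $s>1$ and $k\ge0$. There is a bidiagonal $A\in\M_s$ for which \eqref{SI} converges to $A^{1/p}$, but both $X_k-X_{k+1}$ and $X_k-A^{1/p}$ have a negative entry.
\end{thm}

\begin{proof}
Let $N=(m+1)^k$, and let $g$ be either $x_k-x_{k+1}$ or $x_k-(1-z)^\alpha$. By Lemma \ref{mix}, $g(z)=cz^N+O(z^{N+1})$ with $c=\mu_{k,N-1}|b_N|>0$. Take $A=(1+\epsilon)I-J_N$ with $0<\epsilon<\min(1,s-1)$. Then $A\in\M_s$, and the method converges because $-\epsilon\in D_1$. The $(1,N)$ entry of $g(I-A)$ is
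$$
\frac{g^{(N-1)}(-\epsilon)}{(N-1)!}=-Nc\,\epsilon+O(\epsilon^2),
$$
which is negative for small $\epsilon$.
\end{proof}

\end{document}
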